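# Accuracy of Estimating Subsets for the Competitive Location and Capacity Choice Problem on Random Euclidean Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Upper bounds for the Leader's profit in competitive facility location are built from estimating subsets, which examine one consumer or a pair of consumers at a time. We ask how many consumers must be examined together. We answer this for the bound with no locations fixed in advance, on instances with uniform costs and unit demands whose consumers and sufficiently dense candidate sites are uniformly random on a large flat $d$-dimensional torus. The answer is $d$. With high probability, groups of $d$ consumers determine the Leader's loss, measured from the net income of the whole market, within a constant factor. Smaller groups underestimate it by an unbounded factor, provided that the Leader's opening cost is at most a constant times the Follower's. In the plane, pairs overestimate the largest number of consumers that one facility can keep by a factor tending to $\pi$. For single consumers this factor is, up to logarithms, the square root of the number of sites in a break-even market area. We also find the exact constant for groups of $d$ consumers in every dimension and the rate at which larger groups improve it.

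Keywords: *competitive facility location, bilevel programming, upper bound, estimating subset, probabilistic analysis*

## INTRODUCTION

We study the competitive location and capacity choice model of Beresnev and Melnikov [3]. The Leader opens facilities and installs capacities. One of several demand scenarios is then revealed, and the Follower opens the facilities that maximize its own profit. Each consumer goes to the party that owns the open facility he or she likes best. The Leader maximizes its profit in the worst scenario.

Implicit enumeration for such models needs upper bounds on the Leader's profit. In [1, 2] these come from *estimating subsets*. One supposes that a given consumer stays with a given facility of the Leader and deduces that certain other consumers must stay too. One then tests whether these consumers would pay for a new facility of the Follower. If they would, the supposition is false. The new step in [3] is to apply this test to two consumers at once. An exponential family of valid inequalities and a cut generation scheme were developed later [4], and additional constraints for a dynamic model are given in [5]. For general bilevel programs there is a hierarchy of bounds based on local optimality of the Follower's response [6, 13]. Its parameter is the size of the Follower's move rather than the number of consumers.

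The test applies equally to groups of $k$ consumers, and the number of constraints grows exponentially with $k$. So what does the second consumer add, and is a third one needed? To our knowledge, no estimate of the accuracy of these bounds as a function of $k$ has been published.

We answer this question for the bound at the root of the enumeration tree, on random Euclidean instances with uniform costs and unit demands. Sites and consumers are uniformly distributed on a flat torus of dimension $d\ge2$. Let $g$ be the number of consumers needed to pay for a facility of the Follower, and let $\kappa$ be the mean number of sites in a region holding $g$ consumers. We assume that $\kappa$ grows faster than the logarithm of the number $n$ of consumers and that the market is large; see (6). The following then hold with probability tending to one.

* In the bilevel problem, the largest number of consumers that one facility of the Leader can keep is $(2+o(1))g$.
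* Groups of $d$ consumers allow it to keep $(d!\,\omega_d+o(1))g$, where $\omega_d$ is the volume of the unit ball. In the plane this is $2\pi g$ asymptotically. For fixed $k>d$, the relative excess over $2g$ has order $k^{-2/(d-1)}$.
* Groups of $k<d$ consumers allow it to keep at least a constant times $g(\kappa/\ln n)^{(d-k)/(2k)}$. For $k=d-1$ this is tight up to logarithmic factors.

The same threshold governs the bound itself (Theorem 3). In the plane, the bound of [3] detects asymptotically at least the fraction $1/\pi^2$ of the Leader's loss. Without the pair constraints, or in three dimensions even with them, it detects a vanishing fraction when the Leader's opening cost is $O(g)$.

The reason is that the consumers counted by the test fill, approximately, the convex hull of the group and its facility. This hull has positive volume only if $k\ge d$. The underlying link between unions of balls and convex hulls is familiar from the study of Voronoi flowers. Random Voronoi cells containing a fixed disk or convex body are analyzed in [8, 9], whereas we need estimates that hold for all groups at once, including those with flat hulls. Taking half of a rival's market by opening next to it is a classical argument; see, for example, [10]. We also use Macbeath's theorem on inscribed polytopes [12] and the symmetrization argument behind it.

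Section 1 describes the model and the random instances. Section 2 defines the estimating problems of order $k$, and Section 3 gives their geometric form. Sections 4 and 5 treat the cases $k\ge d$ and $k<d$. Section 6 derives the accuracy of the upper bounds.

## 1. MATHEMATICAL MODEL

We use the model of [3] with uniform data and the following notation.

Sets:

$I$ is the set of $m$ candidate sites;

$S$ is the set of demand scenarios;

$J_s$ is the set of $n$ consumers of scenario $s\in S$, these sets being disjoint.

Parameters:

$f>0$ and $g>0$ are the costs of opening a facility for the Leader and the Follower;

$c\in[0,1)$ is the Leader's cost of a unit of capacity.

Every consumer brings one unit of income and uses one unit of capacity.

Variables:

$x_i$ indicates that the Leader opens site $i$, and we identify $x=(x_i)$ with the set of these sites;

$v_i$ is the capacity at site $i$;

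$x_{ij}$ is the share of the demand of consumer $j$ served by the Leader from site $i$;

$Z_s$ is the set of sites opened by the Follower in scenario $s$.

Consumer $j$ has a strict linear order $\succ_j$ on $I$. Put $N_j(i)=\{h\in I\mid h\succ_j i\}$, and let $\alpha_j(H)$ be the best site for $j$ in a nonempty set $H\subseteq I$. The Follower *captures* $j\in J_s$ if $\alpha_j(x\cup Z_s)\in Z_s$. The optimistic problem is

$$\max\Big(-\sum_{i\in I}(fx_i+cv_i)+\min_{s\in S}\sum_{j\in J_s}u_j\Big),\tag{1}$$

$$u_j=\sum_{i\in I}x_{ij}\le1,\qquad 0\le x_{ij}\le x_i,\qquad x_i\in\{0,1\}\qquad\text{for all } i,j,\tag{2}$$

$$\sum_{j\in J_s}x_{ij}\le v_i,\qquad i\in I,\quad s\in S,\tag{3}$$

$$x_{ij}=0\quad\text{if } j\in J_s \text{ and } Z_s\cap N_j(i)\ne\varnothing,\tag{4}$$

$$Z_s\subseteq I\setminus x\ \text{ maximizes the number of captured consumers of } J_s \text{ minus } g|Z_s|.\tag{5}$$

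Let $\Phi$ be its optimal value. The income of the whole market, net of capacity costs, is $W=(1-c)n$. We call $\Delta=W-\Phi$ the *Leader's loss*. A bound that ignores the Follower accounts for at most $f$ of this loss.

In a *random instance*, all sites and consumers are independent uniform points of the torus $\mathbb R^d/L\mathbb Z^d$, where $L^d=n$. Consumers prefer nearer sites. The torus serves to exclude boundary effects. Consumers of one scenario have density $1$, and sites have density $\lambda=m/n$. Put $\kappa=\lambda g$.

We fix $d\ge2$, $|S|$, $c$, and the group size $k$, and let $n\to\infty$ so that

$$m\le n,\qquad \kappa/\ln n\to\infty,\qquad g\,\kappa^{(d-1)/2}\le n.\tag{6}$$

In particular, $\ln n=o(g)$ and $g=o(n)$. For $d=2$ and $m=n$, the conditions say that $g/\ln n\to\infty$ and $g\le n^{2/3}$. The cost $f$ may depend on $n$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ do not depend on $n$. "With high probability" means with probability tending to one.

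## 2. ESTIMATING PROBLEMS OF ORDER $k$

A *group* is a nonempty set $T\subseteq J_s$ for some $s$. For $x\ne\varnothing$ put

$$H=\{\alpha_j(x)\mid j\in T\},\qquad N=\bigcup_{j\in T}N_j(\alpha_j(x)),$$

$$J(T,x)=\{j\in J_s\mid N_j(\alpha_j(H))\subseteq N\}.$$

Since $N\cap x=\varnothing$, every $j\in J(T,x)$ has $\alpha_j(x)=\alpha_j(H)$. We say that $T$ is *blocked by* $x$ if there is a site $i$ such that $i\succ_j\alpha_j(H)$ for more than $g$ consumers $j\in J(T,x)$. Such a site necessarily belongs to $N$.

This property depends only on $T$ and the sites $h_j=\alpha_j(x)$, $j\in T$. For $|T|=1$ and $|T|=2$, it is the test that defines the estimating subsets $I_j$ and $I_j^{hr}$ in [3] when no variable is fixed. The argument of [3, Lemmas 1 and 2] works for every group size.

**Lemma 1.** *In every feasible solution of (1)–(5), the Follower captures a member of each group blocked by $x$.*

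*Proof.* Otherwise $Z_s\cap N=\varnothing$, so no consumer of $J(T,x)$ is captured. The site $i$ from the definition belongs to neither $x$ nor $Z_s$. Adding it to $Z_s$ captures more than $g$ new consumers, contrary to (5). □

The *estimating problem of order $k$*, denoted by $\mathcal B_k$, consists of (1)–(3) and the constraints

$$\sum_{j\in T}u_j\le|T|-1\qquad\text{for all groups } T \text{ blocked by } x \text{ with } |T|\le k.\tag{7}$$

As in [3], one can introduce indicators $t_{ij}$ of the events $\alpha_j(x)=i$. Then (7) becomes $O((mn)^k)$ linear inequalities of the form $\sum_{j\in T}(u_j+t_{h_jj})\le2|T|-1$.

Let $B_k$ be the optimal value of $\mathcal B_k$, and let $\Delta_k=W-B_k$ be the loss that it detects. By Lemma 1,

$$\Delta_1\le\Delta_2\le\dots\le\Delta .$$

The estimating problem of [3] with no fixed variables is $\mathcal B_2$, up to two differences that do not affect our results (see the remark in Section 6).

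Call a group *free for* a site $a$ if it is not blocked by $\{a\}$. A set $R\subseteq J_s$ is *$k$-admissible for* $a$ if all its groups of size at most $k$ are free for $a$. Let $\nu_k$ be the largest size of such a set over all $a$ and $s$. Equivalently, $\nu_k$ is the largest number of fully served consumers of one scenario who have the same $\alpha_j(x)$ in a feasible solution of $\mathcal B_k$.

For the bilevel problem, let $\nu$ be the largest number of uncaptured consumers of one scenario who have the same $\alpha_j(x)$ in a feasible solution of (1)–(5).

**Lemma 2.** $\Delta_k\ge\min\{W/k,\ fn/\nu_k\}$.

*Proof.* Take a feasible solution of $\mathcal B_k$ and a scenario $s$. Put $R=\{j\in J_s\mid u_j>1-1/k\}$. By (7), $R$ contains no blocked group of size at most $k$. Hence the members of $R$ with $\alpha_j(x)=a$ form a $k$-admissible set for $a$. Therefore $|R|\le\theta n$, where $\theta=|x|\nu_k/n$.

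By (3), the objective is at most $(1-c)\sum_{j\in J_s}u_j-f|x|$. So it falls short of $W$ by at least

$$(1-c)\frac{n-|R|}{k}+f|x|\ \ge\ \max\{1-\theta,0\}\frac Wk+\theta\frac{fn}{\nu_k}\ \ge\ \min\Big\{\frac Wk,\frac{fn}{\nu_k}\Big\}.\qquad\square$$

## 3. GEOMETRY OF ESTIMATING SUBSETS

When considering a site $a$, we place it at the origin and put $U=[-L/2,L/2]^d$. A consumer is represented by his or her copy in $U$, so the distance from $j$ to $a$ is $\|j\|$. A site is represented by all its periodic copies. For two points of $\mathbb R^d$ at distance less than $L/2$, the Euclidean and torus distances agree.

**Lemma 3.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds with high probability. Every convex set $K$ contained in a translate of $U$ covers on the torus $n_s(K)$ consumers of scenario $s$ and $m(K)$ sites, where*

$$|n_s(K)-\operatorname{vol}K|\le\varepsilon\operatorname{vol}K+C\ln n,\qquad |m(K)-\lambda\operatorname{vol}K|\le\varepsilon\lambda\operatorname{vol}K+C\ln n.$$

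*Proof.* First consider polytopes with a bounded number of facets. The image of such a polytope on the torus is a union of at most $2^d$ polytopes with boundedly many facets. These images therefore form a class of bounded VC dimension.

Apply the relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1] to a sample of at most $n$ independent points. They show that, with probability $1-O(1/n)$, the number $X$ of sample points in every set of the class satisfies

$$|X-\mathbb EX|=O\Big(\sqrt{\max\{X,\mathbb EX\}\ln n}\Big).$$

The inequality between the arithmetic and geometric means gives the claim for these polytopes.

By John's theorem, every convex body has an affine image lying between concentric balls of radii $1$ and $d$. Hence it lies between two polytopes with volume ratio at most $1+\varepsilon$ whose numbers of facets depend only on $d$ and $\varepsilon$. Intersect the outer polytope with the translate of $U$, apply the claim to both polytopes, and rescale $\varepsilon$. A convex set of volume zero lies in a polytope of volume zero, namely a hyperplane section of the cube. □

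From now on we assume (6), take $n$ large, and work on the event of Lemma 3. The rest of the argument is deterministic and uniform in sites, scenarios, and groups. We often use two consequences of the lemma. A ball of volume $\Omega(g)$ contains a site. A convex set $K\subseteq U$ of volume $O(g)$ contains $\operatorname{vol}K+o(g)$ consumers of each scenario.

The points nearer to $y$ than to the origin form the half-space

$$A(y)=\{p\in\mathbb R^d\mid\langle y,p\rangle>\|y\|^2/2\}.$$

Thus $i\succ_j a$ if and only if $j\in A(y)$ for some copy $y$ of $i$. For a group $T$, let $\Pi(T)$ be what remains of $\mathbb R^d$ after deleting every $A(y)$ such that $y$ is a copy of a site and $A(y)\cap T=\varnothing$. This set is closed and convex. It contains $T$ and the origin, and the copies of $a$ confine it to $U$. So

$$P_T:=\operatorname{conv}(T\cup\{0\})\subseteq\Pi(T)\subseteq U.\tag{8}$$

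Suppose that a consumer $p\in J_s\cap\Pi(T)$ prefers $i$ to $a$. Then $p\in A(y)$ for a copy $y$ of $i$. This half-space was not deleted, so some member of $T$ also prefers $i$ to $a$. Hence $J_s\cap\Pi(T)\subseteq J(T,\{a\})$. By Lemma 3, if $T$ is free for $a$, then

$$\operatorname{vol}\big(\Pi(T)\cap A(y)\big)\le(1+o(1))g\qquad\text{for every copy } y \text{ of a site}.\tag{9}$$

We also need the following *slab inequality*. If a convex body $K$ has width $b$ in some direction, then a slab of width $w$ orthogonal to this direction contains at most the fraction $dw/b$ of its volume. Indeed, let $\sigma$ be the largest $(d-1)$-dimensional volume of a section parallel to the slab. The two cones over this section give $\operatorname{vol}K\ge\sigma b/d$, while the slab contains volume at most $\sigma w$.

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$. Let $K\subseteq U$ be a convex body with $0\in K$ and $\operatorname{vol}K\ge g$. Then there are copies $y_+,y_-$ of sites and a hyperplane through the origin dividing $K$ into closed parts $K_+,K_-$ such that*

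$$\operatorname{vol}\big(K_\pm\setminus A(y_\pm)\big)\le d\varepsilon\operatorname{vol}K.$$

*Proof.* Let $\ell e$, where $\|e\|=1$, be a point of $K$ farthest from the origin. Then $\omega_d\ell^d\ge g$, so there are copies $y_\pm$ of sites within $\varepsilon^2\ell/4$ of $\pm\varepsilon\ell e$. If $p\in K$ and $\pm\langle e,p\rangle>\varepsilon\ell$, then

$$\langle y_\pm,p\rangle>\tfrac34\varepsilon^2\ell^2\ge\|y_\pm\|^2/2 .$$

Divide $K$ by the hyperplane orthogonal to $e$. Each set $K_\pm\setminus A(y_\pm)$ lies in a slab of width $\varepsilon\ell$, and the width of $K$ in direction $e$ is at least $\ell$. The slab inequality completes the proof. □

Applying Lemma 4 to $K=\Pi(T)$ and using (9), we obtain the following.

**Corollary 1.** *If a group $T$ of any size is free for $a$, then $\operatorname{vol}\Pi(T)\le(2+o(1))g$. In particular, $\operatorname{vol}\Pi(T)\le 3g$.*

We can now find the quantity with which $\nu_k$ is to be compared.

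**Lemma 5.** $\nu=(2+o(1))g$.

*Proof.* Let $R$ be the set of uncaptured consumers of one scenario with $\alpha_j(x)=a$. If $R\neq\varnothing$, then it is free for $a$ by Lemma 1. Since $R\subseteq\Pi(R)$, Corollary 1 gives $|R|\le(2+o(1))g$.

For the converse, fix a small $\varepsilon>0$ and define $r$ by $\omega_d(1+2\varepsilon)^dr^d=2(1-\varepsilon)g$. Let the Leader open $a$ and all sites at distance at least $2r$ from $a$. Every ball of radius $\varepsilon r$ contains a site. Hence each consumer $p$ is within $\max\{2r-\|p\|,0\}+2\varepsilon r$ of an open site.

A site available to the Follower has a copy $y$ with $\|y\|<2r$. Every consumer $p$ that it can capture lies in $A(y)$ and satisfies

$$\|p\|+\|p-y\|\le2r+4\varepsilon r .$$

This inequality defines an ellipsoid with foci $0$ and $y$ and semiaxes at most $(1+2\varepsilon)r$. Exactly half of it lies in $A(y)$, and this half has volume at most $(1-\varepsilon)g$. So every site can capture fewer than $g$ consumers, and the Follower opens nothing. All consumers with $\|p\|<r$ have $\alpha_p(x)=a$, and there are $(2-O(\varepsilon))g$ of them. □

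## 4. ORDERS NOT LESS THAN THE DIMENSION

For a compact set $R\subset\mathbb R^d$, put $M(R)=\max|\det(p_1,\dots,p_d)|$, where the maximum is over $p_1,\dots,p_d\in R$. The next inequality is classical, and we include its short proof.

**Lemma 6.** $\operatorname{vol}\operatorname{conv}(R\cup-R)\le\omega_dM(R)$.

*Proof.* Let $K=\operatorname{conv}(R\cup-R)$, which we may assume has positive volume. Multilinearity gives $M(K)=M(R)$.

Consider the Steiner symmetrization of $K$ in a hyperplane through the origin, with the last coordinate orthogonal to this hyperplane. Each point of the symmetrized body has the form $(z,(b-b')/2)$ with $(z,b),(z,b')\in K$. The determinant is linear in the row of last coordinates. So the determinant of $d$ such points is half the difference of two determinants of points of $K$.

Thus symmetrization preserves volume and does not increase $M$. A suitable sequence of symmetrizations converges to a ball centered at the origin. For a ball of radius $r$ we have $M=r^d$. □

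For $k>d$, let $\beta_k$ be the largest fraction of the volume of a $d$-dimensional ball occupied by a polytope with at most $k$ vertices contained in it. Macbeath's theorem [12] states that every convex body $Q$ contains a polytope with at most $k$ vertices and volume at least $\beta_k\operatorname{vol}Q$. It is also known that $1-\beta_k=\Theta(k^{-2/(d-1)})$ as $k\to\infty$; see [11].

**Theorem 1.** *For random instances satisfying (6), with high probability,*

$$\nu_d=(d!\,\omega_d+o(1))\,g,$$

*and, for every fixed $k>d$,*

$$\frac{2}{\beta_{2k}}-o(1)\le\frac{\nu_k}{g}\le\frac{2}{\beta_k}+o(1).$$

*In particular, $\nu_2/\nu=\pi+o(1)$ for $d=2$.*

*Proof.* Fix a small $\varepsilon>0$ and let $k\ge d$.

*Upper bounds.* Let $R$ be $k$-admissible for $a$, and put $K=\operatorname{conv}(R\cup\{0\})$. If $\operatorname{vol}K<g$, then $|R|\le(1+o(1))g$ and we are done. So assume that $\operatorname{vol}K\ge g$.

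By (8) and Corollary 1, $M(R)\le3\,d!\,g$. Hence $\operatorname{vol}K=O(g)$ by Lemma 6. Apply Lemma 4 to $K$ and put

$$R_\pm=R\cap K_\pm,\qquad Q_\pm=\operatorname{conv}(R_\pm\cup\{0\}).$$

For a group $T\subseteq R_\pm$ with $|T|\le k$ we have $P_T\subseteq K_\pm\cap\Pi(T)$. By (9),

$$\operatorname{vol}P_T\le\operatorname{vol}\big(\Pi(T)\cap A(y_\pm)\big)+d\varepsilon\operatorname{vol}K\le g',\qquad g'=(1+O(\varepsilon))g.\tag{10}$$

Let $k=d$. The sets $Q_+$ and $-Q_+$ lie on opposite sides of a hyperplane. So Lemma 6 and (10) give

$$2\operatorname{vol}Q_+\le\omega_dM(R_+\cup\{0\})\le d!\,\omega_d\,g'.$$

The same holds for $Q_-$. Since $R\subseteq Q_+\cup Q_-$, we obtain $|R|\le d!\,\omega_dg'+o(g)$.

Let $k>d$. If $Q_\pm$ has positive volume, take the polytope in it given by Macbeath's theorem. The volume of the convex hull of finitely many points is a convex function of each point. We can therefore move the vertices, one at a time, to extreme points of $Q_\pm$ without decreasing the volume. These extreme points belong to $R_\pm\cup\{0\}$. So (10) gives $\beta_k\operatorname{vol}Q_\pm\le g'$, and $|R|\le2g'/\beta_k+o(g)$.

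*Lower bounds.* Put $\gamma=1/(d!\,\omega_d)$ if $k=d$, and $\gamma=\beta_{2k}/2$ if $k>d$. Define $r$ by

$$\big(\gamma+(1+\varepsilon)^d-1\big)\,\omega_dr^d=(1-\varepsilon)g.\tag{11}$$

Let $R$ consist of the consumers of $J_s$ within distance $r$ of $a$. Then $|R|=(1-O(\varepsilon))g/\gamma$. It suffices to show that every group $T\subseteq R$ with $|T|\le k$ is free for $a$.

We first show that $J(T,\{a\})$ lies within distance $\varepsilon r$ of $P_T$. Let $p$ be a consumer farther away, and let $p_0$ be the point of $P_T$ nearest to $p$. Put

$$e=\frac{p-p_0}{\|p-p_0\|},\qquad b=\langle e,p_0\rangle,\qquad p'=p_0+\varepsilon re,\qquad y_0=(2b+\varepsilon r)e.$$

We have $\langle e,z\rangle\le b$ for all $z\in P_T$, and so $0\le b\le r$. The expression $\langle y_0,z\rangle-\|y_0\|^2/2$ is at most $-\varepsilon^2r^2/2$ for $z\in P_T$ and at least $\varepsilon^2r^2/2$ for $z=p'$.

There is a copy $y$ of a site within $\varepsilon^2r/20$ of $y_0$. For $\|z\|\le2r$, replacing $y_0$ by $y$ changes the expression by at most $0.3\,\varepsilon^2r^2$. Thus $A(y)$ misses $P_T$ and contains $p'$. As $p'$ lies between $p_0$ and $p$, it also contains $p$. Since $r=o(L)$, the copy $y$ is the nearest one to each member of $T$. So $p$ prefers this site to $a$, while no member of $T$ does. Therefore $p\notin J(T,\{a\})$.

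Next, a half-space bounded by a hyperplane through the origin contains at most $\gamma\omega_dr^d$ of the volume of $P_T$. For $k=d$ this follows from Hadamard's inequality, which gives $\operatorname{vol}P_T\le r^d/d!$. For $k>d$ it follows because $P_T$ lies in the symmetric polytope $\operatorname{conv}(T\cup-T)$, which has at most $2k$ vertices.

Passing from $P_T$ to its $\varepsilon r$-neighborhood adds no more volume than it does for the ball of radius $r$ containing $P_T$, by Steiner's formula. The added volume is thus at most $((1+\varepsilon)^d-1)\omega_dr^d$.

Finally, fix a site $i$. The members of $J(T,\{a\})$ who prefer $i$ to $a$ all lie in $A(y)$, where $y$ is the unique copy of $i$ with $\|y\|<4r$. The half-space $A(y)$ does not contain the origin. By (11), these consumers lie in a convex set of volume at most $(1-\varepsilon)g$. There are fewer than $g$ of them, so $T$ is free for $a$.

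The last assertion of the theorem follows from Lemma 5. □

## 5. ORDERS LESS THAN THE DIMENSION

Call $x\subseteq I$ an *$r$-net* if every point of the torus is within distance $r$ of $x$. If $r^d=\Omega(g)$ and $r=o(L)$, then there is an $r$-net with

$$|x|\le(1+o(1))\,(d/4)^{d/2}\,n/r^d.\tag{12}$$

Indeed, take a cubic lattice on the torus with the largest possible step not exceeding $2(1-\varepsilon)r/\sqrt d$. Choose a site within $\varepsilon r$ of each lattice point, and let $\varepsilon$ be arbitrarily small.

**Lemma 7.** *Let $k<d$. There is a constant $\delta>0$ such that, for*

$$r^d=\delta g\,(\kappa/\ln n)^{(d-k)/(2k)},$$

*no group of size at most $k$ is blocked by an $r$-net.*

*Proof.* By (6), $r=o(L)$. Define $\rho$ by $\rho^{d+k}=C_0r^k(\ln n)/\lambda$, where $C_0$ is a large constant independent of $\delta$. Substitution gives

$$\rho=o(r),\qquad \big(r^k\rho^{d-k}\big)^{d+k}=\delta^{2k}C_0^{\,d-k}g^{d+k}.\tag{13}$$

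Let $x$ be an $r$-net and let $|T|\le k$. Every $p\in J(T,x)$ has $\alpha_p(x)\in H$, and $|H|\le k$. Fix $a\in H$ as the origin and put $T_a=\{j\in T\mid\|j\|<3r\}$.

Consider $p\in J(T,x)$ with $\alpha_p(x)=a$, so that $\|p\|\le r$. We claim that $p\in\Pi(T_a)$. Suppose that $p\in A(y)$ for a copy $y$ of a site $i$. Then $\|y\|<2r$ and $i\in N$. So some $j\in T$ is nearer to $i$ than to $\alpha_j(x)$, and its distance to $i$ is less than $\min\{r,\|j\|\}$. It follows that $\|j\|<3r$ and $j\in A(y)$. Thus $A(y)$ meets $T_a$, which proves the claim.

Let $F$ be a $k$-dimensional linear subspace containing $T_a$. We show that $p$ is within distance $\rho$ of $F$. Otherwise, scaling $p$ toward the origin gives a point $p'=z+\rho e$ of $\Pi(T_a)$, where $z\in F$, $\|z\|\le r$, and $e$ is a unit vector orthogonal to $F$. Consider the convex set of points

$$y=\rho e+w_1+w_2,\qquad w_1\in F,\quad\|w_1\|\le\frac{\rho^2}{20r},\qquad w_2\in F^\perp,\quad\|w_2\|\le\frac{\rho}{20}.$$

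Its volume is a positive constant times $\rho^{d+k}/r^k=C_0(\ln n)/\lambda$. For large $C_0$, it contains a copy $y$ of a site by Lemma 3. We have $0.9\rho\le\|y\|\le1.1\rho$, and hence

$$\langle y,j\rangle\le0.15\rho^2<\|y\|^2/2\quad(j\in T_a),\qquad\langle y,p'\rangle\ge0.9\rho^2>\|y\|^2/2 .$$

This contradicts $p'\in\Pi(T_a)$.

Consequently, $J(T,x)$ is covered by at most $k$ convex sets, each of volume at most $2^dr^k\rho^{d-k}$. By (13), a sufficiently small $\delta$ ensures that $|J(T,x)|<g$. So $T$ is not blocked. □

**Theorem 2.** *For random instances satisfying (6) and every $k<d$, with high probability,*

$$\nu_k=\Omega\big(g\,(\kappa/\ln n)^{(d-k)/(2k)}\big).$$

*Moreover,*

$$\nu_{d-1}=O\big(g\,\kappa^{1/(2d-2)}+g\ln^2n\big).$$

*Proof.* Take $r$ from Lemma 7 and an $r$-net $x$ satisfying (12). Some $a\in x$ is the nearest open site for at least $n/|x|=\Omega(r^d)$ consumers of $J_s$. They form a $k$-admissible set for $a$. This proves the first assertion.

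Now let $k=d-1$, put $V=g\kappa^{1/(2k)}$, and let $R$ be $k$-admissible for $a$. We may assume that $R$ spans $\mathbb R^d$, since otherwise $|R|=O(\ln n)$ by Lemma 3. The idea is that a widely spread group can be free only if some site near $a$ is almost orthogonal to all its members, and there are few such sites.

*Splitting $R$ into layers.* Choose $j_1,\dots,j_{d-2}\in R$ successively, each as far as possible from the linear span of its predecessors. Let $h_1\ge\dots\ge h_{d-2}$ be these distances, and put $\eta=h_1\cdots h_{d-2}$. For $d=2$ nothing is chosen and $\eta=1$. Let $h(j)$ be the distance from $j$ to the span of the chosen points.

In orthonormal coordinates obtained from $j_1,\dots,j_{d-2}$ by the Gram–Schmidt process, the members of $R$ with $h(j)\le r$ lie in the box $Q(r)$ with half-sides $h_1,\dots,h_{d-2},r,r$. Its volume is $2^d\eta r^2$. Define $r_0$ by $\eta r_0^2=V$. Then $O(V)$ members of $R$ have $h(j)\le r_0$.

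Split the others into the layers

$$R_b=\{j\in R\mid r<h(j)\le2r\},\qquad r=2^br_0,\quad b=0,1,\dots$$

All distances are $O(L)$, so $r_0^2=\Omega(L^{2-d})$ and there are $O(\ln n)$ nonempty layers. Fix one of them. By the greedy choice, all $h_t$ exceed $r$. Hence $\eta\ge r_0^{d-2}$, which gives

$$r_0^d\le V,\qquad\eta^{k+1}\ge V^{k-1}.\tag{14}$$

Put $\sigma=3\,d!\,g/(\eta r)$. By (14), $\eta r\ge V^{1-1/d}$, so $\sigma=O(g^{1/d})=o(L)$.

*Finding an almost orthogonal site.* Let $j\in R_b$. Put $j_k=j$, $T=\{j_1,\dots,j_k\}$, and $p_0=(j_1+\dots+j_k)/(2k)$. Suppose that $\Pi(T)$ contains the ball of radius $\sigma$ about $p_0$. Then it contains a simplex with base $P_T$ and height $\sigma$. The volume of this simplex is $\eta h(j)\sigma/d!>3g$, contrary to Corollary 1.

So one of the deleted half-spaces meets this ball. That is, there is a copy $y\ne0$ of a site with

$$\langle y,j_t\rangle\le\|y\|^2/2\quad(t=1,\dots,k),\qquad\langle y,p_0\rangle+\sigma\|y\|>\|y\|^2/2 .$$

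The first inequalities give $\langle y,p_0\rangle\le\|y\|^2/4$, whence $\|y\|<4\sigma$. They also give $\langle y,p_0\rangle\le\langle y,j_t\rangle/(2k)+\|y\|^2/4$ for each $t$, whence $\langle y,j_t\rangle>-2k\sigma\|y\|$. Thus

$$0<\|y\|<4\sigma,\qquad|\langle y,j_t\rangle|\le2k\sigma\|y\|\quad(t=1,\dots,k).\tag{15}$$

*Counting.* By (15), the point $y$ lies in the convex set

$$\{y\mid \|y\|\le4\sigma,\ \ |\langle y,j_t\rangle|\le8k\sigma^2\ \text{ for } t\le d-2\}.$$

This set does not depend on $j$ and has volume $O(\sigma^{2k}/\eta)$. So there are $O(\lambda\sigma^{2k}/\eta+\ln n)$ possibilities for $y$.

For a given $y$, condition (15) with $t=k$ confines $j$ to a slab of width $4k\sigma$. The box $Q(2r)$ contains a ball of radius $r$. By the slab inequality, its intersection with this slab has volume $O(\eta r\sigma)=O(g)$ and so contains $O(g)$ consumers.

We have $\lambda g^{2k+1}=V^{2k}$, and (14) gives $\eta^{2k+1}r_0^{2k}=\eta^{k+1}V^k\ge V^{2k-1}$. Therefore

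$$|R_b|=O\Big(\frac{\lambda g^{2k+1}}{\eta^{2k+1}r^{2k}}+g\ln n\Big)=O\big(4^{-kb}V+g\ln n\big).$$

Summing over the nonempty layers gives $|R|=O(V+g\ln^2n)$. □

## 6. ACCURACY OF THE UPPER BOUND

**Theorem 3.** *For random instances satisfying (6), the following hold with high probability.*

*(a) If $k\ge d$, then for every $f>0$,*

$$1\le\Delta/\Delta_k\le d!\,\omega_d^2\,(d/4)^{d/2}+o(1).$$

*For $d=2$ the right-hand side is $\pi^2+o(1)$.*

*(b) If $k<d$ and $f=O(g)$, then*

$$\Delta/\Delta_k=\Omega\big((\kappa/\ln n)^{(d-k)/(2k)}\big),$$

*which tends to infinity.*

*(c) For every $f>0$,*

$$\Delta/\Delta_{d-1}=O\big(\kappa^{1/(2d-2)}+\ln^2n\big).$$

*Proof.* Fix $\varepsilon>0$ and define $r$ by $\omega_dr^d=(1-\varepsilon)g$. Let the Leader open an $r$-net satisfying (12). A facility of the Follower can capture only consumers within distance $r$ of it, and there are fewer than $g$ of those. Hence the Follower opens nothing in any scenario. One facility with capacity $n$ can then serve everybody, and the Leader earns $W-f|x|$. The Leader can also earn zero by opening nothing. Since $\varepsilon$ is arbitrary,

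$$\Delta\le\min\{W,\ (\vartheta+o(1))fn/g\},\qquad\vartheta=\omega_d(d/4)^{d/2}.$$

Together with Lemma 2, this gives

$$\Delta/\Delta_k\le\max\{k,\ (\vartheta+o(1))\,\nu_k/g\}.\tag{16}$$

Comparing a ball with an inscribed cube and an inscribed cross-polytope shows that $\vartheta\ge1$ and $d!\,\omega_d\ge2^d>d$. So (16) and Theorem 1 prove (a) for $k=d$. The case $k>d$ follows from $\Delta_k\ge\Delta_d$. Assertion (c) follows from (16) and Theorem 2.

To prove (b), take $r$ from Lemma 7 and an $r$-net $x$ satisfying (12). This $x$ activates none of the constraints (7). Serving everybody from one facility is therefore feasible in $\mathcal B_k$, and $\Delta_k\le f|x|=O(fn/r^d)$. On the other hand, $f=O(g)$, Lemma 2, and Theorem 1 give $\Delta\ge\Delta_d=\Omega(fn/g)$. Hence $\Delta/\Delta_k=\Omega(r^d/g)$. □

The last two estimates also compare the profit bounds directly.

**Corollary 2.** *For random instances satisfying (6) with $f=\Theta(g)$, with high probability, $B_k=(1-o(1))W$ for every $k<d$, whereas $B_d\le(1-\Omega(1))W$.*

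**Remark.** With no variables fixed, the estimating problem of [3] differs from $\mathcal B_2$ in two ways. It excludes $x=\varnothing$, and its inequalities (18′) impose further restrictions when a single consumer is blocked. Both changes can only decrease the optimal value, so the upper estimates in (a) and (c) remain valid. The solution used in (b) is nonempty and has no blocked group of size at most $k$, so (b) remains valid too. For the same reason, (b) survives if the shares $x_{ij}$ are made Boolean, or if the Follower's variables are retained and required to capture a member of every such blocked group.

## CONCLUSION

We have determined how many consumers an estimating subset must involve on random Euclidean instances with uniform data satisfying (6). When the Leader's opening cost is at most a constant times the Follower's, the root bound detects a constant fraction of the Leader's loss exactly when the order is at least the dimension.

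In the plane, the step from single consumers to pairs made in [3] is therefore the decisive one. It reduces the overestimate of one facility's market from $\sqrt\kappa$, up to logarithms, to $\pi$. All higher orders together can improve this by at most the remaining factor $\pi$. In three dimensions, pairs overestimate by $\kappa^{1/4}$ up to logarithms, and triples by $4\pi$.

Two quantitative questions are left open. The constant $d!\,\omega_d$ for one facility is exact, but we do not claim that the constant in Theorem 3(a) is. For $k<d-1$ we have proved only a lower estimate of the error. It would also be useful to extend the analysis to nonuniform demand and to bounds with some locations fixed.
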